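# EFFICIENT ESTIMATION IN RANDOM SUM MODELS WITH KNOWN VARIANCE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Totals are often recorded when their components are not. An insurer may know how many persons were injured on a day without knowing how many accidents occurred, and an ecologist may count the larvae on a plot without seeing the egg masses from which they came. Such a total is a random sum $Y=X_1+\cdots+X_N$, where $N,X_1,X_2,\ldots$ are independent, non-negative and integer-valued, and the $X_i$ are distributed as a random variable $X$. The law of $N$ is called the event distribution and that of $X$ the compounding distribution. The data are independent copies $Y_1,\ldots,Y_n$ of $Y$.

Most nonparametric work on this model takes the event distribution to be Poisson (Buchmann and Grübel, 2003; Gugushvili *et al.*, 2020) or known (Bøgsted and Pitts, 2010; Belomestny *et al.*, 2024). Bakouch and Severini (2009) leave both distributions unknown. Writing $\lambda=E(N)$ and $\theta=E(X)$, they assume only that $Var(N)=V(\lambda)$ and $Var(X)=W(\theta)$ for known functions $V$ and $W$. They estimate $(\theta,\lambda)$ by matching the sample mean and variance, prove asymptotic normality, and compare the method with quasi-likelihood.

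Quasi-likelihood has an optimality property: when moment restrictions are all that is assumed, the best estimating equation built from them is efficient (Chamberlain, 1987). That result does not apply here, since it is also assumed that $Y$ is a random sum. In parametric random sum models the method of moments can lose much information (Shenton, 1949; Katti and Gurland, 1962). It does not seem to have been asked whether the random sum structure carries any information when both distributions are nonparametric.

This paper answers that question by finding the information bound. We work at a pair of distributions with full support and four moments, under a weak smoothness condition on the event probabilities (assumption 1). Let $R$, $Q$ and $P=R\circ Q$ be the probability generating functions of $N$, $X$ and $Y$, and let $\rho$ be the radius of convergence of $P$.

If the moment equations are singular, no regular estimator of either mean exists. If they are invertible, the sample mean cannot be improved, but the sample variance sometimes can. The moment estimator is inefficient whenever there are complex numbers $\zeta_1,\zeta_2$ such that

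$$|\zeta_1|^2,|\zeta_2|^2<\rho,\qquad Q(\zeta_1)=Q(\zeta_2),\qquad R'(Q(\zeta_1))=0,\qquad \zeta_1Q'(\zeta_1)\neq\pm\,\zeta_2Q'(\zeta_2). \tag{1.1}$$

The converse holds for exponential, Weibull and power tails, provided that $R'\circ Q$ has no zero on the circle $|z|^2=\rho$. When $N$ is Poisson or negative binomial, the moment estimator is efficient for every compounding distribution allowed by assumption 1. When $R$ and $Q$ are entire and $R'$ has three distinct zeros, it is never efficient.

The additional information is observable, although $R$ and $Q$ are not. Under (1.1), $\zeta_1$ and $\zeta_2$ are critical points of $P$ with the same critical value. Under the tail condition and a non-degeneracy condition, we attain the bound by correcting the sample variance with the near-coincidences among the critical values of the empirical generating function. An example shows that the relative efficiency of the moment estimator can be arbitrarily close to zero.

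Two general ideas are borrowed. The relation between efficiency gains and the orthogonal complement of the tangent space is standard (Bickel *et al.*, 1993; Chen and Santos, 2018). That composite functions have repeated critical values is classical in the decomposition of polynomials (Ritt, 1922).

Section 2 describes the scores of the model and section 3 gives the information bound. Section 4 determines when the moment estimator attains it. Section 5 contains the efficient estimator and the example.

## 2. SOME PROPERTIES OF THE SCORES OF A RANDOM SUM

Let $r_j=\Pr(N=j)$, $q_k=\Pr(X=k)$ and $p_k=\Pr(Y=k)$. Let $V$ and $W$ be continuously differentiable on open intervals $\Lambda,\Theta\subset(0,\infty)$. The model consists of all pairs $(r,q)$ with $\lambda\in\Lambda$, $\theta\in\Theta$, $Var(N)=V(\lambda)$ and $Var(X)=W(\theta)$. The mean and variance of $Y$ are

$$(\mu,\sigma^2)=H(\theta,\lambda)=\big(\theta\lambda,\ \theta^2V(\lambda)+\lambda W(\theta)\big),$$

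and the matrix of derivatives of $H$ is

$$M=\begin{pmatrix}\lambda&\theta\\ 2\theta V(\lambda)+\lambda W'(\theta)&\theta^2V'(\lambda)+W(\theta)\end{pmatrix}.$$

The following condition on the true pair is in force throughout.

*Assumption 1*

For all $j\ge0$, $r_j>0$ and $q_j>0$. Also $E(N^4)<\infty$, $E(X^4)<\infty$ and $\sum_j j^2r_j^2/r_{j+1}<\infty$.

The last requirement holds, for instance, if $r_j/r_{j+1}=O(j^2)$, or if $r_j^{1/j}$ has a limit in $(0,1)$.

Let $L^2$ be the space of complex functions $f$ with $E|f(Y)|^2<\infty$. For a power series $G=\sum G_kz^k$, write $\langle f,G\rangle=\sum f(k)G_k$. Define

$$\alpha_f(j)=\langle f,Q^j\rangle=E[f(Y)\mid N=j],\qquad \beta_f(k)=\langle f,z^kR'(Q)\rangle .$$

If $a(N)$ and $b(X)$ are square integrable, conditioning on $N$ and on one summand gives

$$E\Big[f(Y)\Big\{a(N)+\sum_{i=1}^Nb(X_i)\Big\}\Big]=E[a(N)\alpha_f(N)]+E[b(X)\beta_f(X)]. \tag{2.1}$$

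All the sums converge absolutely, by the Cauchy–Schwarz inequality. The central object of the paper is

$$\mathcal K=\{f\in L^2:\ \alpha_f\equiv0,\ \beta_f\equiv0\}.$$

By (2.1), $\mathcal K$ is a closed subspace, and it is invariant under complex conjugation. Taking $(a,b)=(1,0)$, and then $a=0$ and $b(k)=k$, shows that $\mathcal K$ is orthogonal to $1$ and to $Y$. Let $\kappa$ be the projection of $Y^2$ on $\mathcal K$, which is real, and put

$$\Delta=E[\kappa(Y)^2].$$

Neither $\mathcal K$ nor $\Delta$ depends on $V$ and $W$.

A *path* is a family $(r^t,q^t)$ in the model which equals the true pair at $t=0$, has bounded fourth moments, and is differentiable in quadratic mean at $t=0$. Its two scores are denoted by $a$ and $b$, and a dot denotes a derivative at $t=0$. Put

$$u(j)=(j-\lambda)^2-V(\lambda)-V'(\lambda)(j-\lambda),\qquad \tilde u(k)=(k-\theta)^2-W(\theta)-W'(\theta)(k-\theta),$$

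and let $\xi=\big(Y-\mu,\ (Y-\mu)^2-\sigma^2\big)^T$.

*Lemma 2.1*

1. Along a path, the law of $Y$ is differentiable in quadratic mean with score $\ell=E[a(N)+\sum_{i\le N}b(X_i)\mid Y]$, and
$$E(\xi\ell)=M(\dot\theta,\dot\lambda)^T. \tag{2.2}$$
2. Any real, finitely supported $a$ and $b$ with $E[a(N)]=E[a(N)u(N)]=0$ and $E[b(X)]=E[b(X)\tilde u(X)]=0$ are the scores of a path. Along these paths $(\dot\theta,\dot\lambda)$ takes every value in $\Re^2$.

*Proof:*

The probabilities of the complete data $(N,X_1,\ldots,X_N)$ are differentiable pointwise, with score $a(N)+\sum b(X_i)$. This score has second moment $Ea^2+\lambda Eb^2$.

Let $d_H^2$ denote squared Hellinger distance, and let $\lambda_t$ be the mean of $r^t$. Since $1-A^j\le j(1-A)$ for $0\le A\le1$, the squared distance between the complete-data laws at $t$ and at $0$ is at most

$$d_H^2(r^t,r)+(\lambda_t\lambda)^{1/2}d_H^2(q^t,q)=\tfrac14t^2(Ea^2+\lambda Eb^2)+o(t^2).$$

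Pointwise convergence and this bound on the norms give differentiability in quadratic mean. That property passes to the statistic $Y$, whose score is the conditional expectation (Le Cam and Yang, 1988). As fourth moments are bounded, the first two moments of $Y$ may be differentiated under the expectation. This gives (2.2).

For part 2, choose a finitely supported $a_0$ with $Ea_0(N)=E[Na_0(N)]=0$ and $E[N^2a_0(N)]=1$. Let $\dot\lambda=E[Na(N)]$ and set

$$r^t_j=r_j\{1+ta(j)+s(t)a_0(j)\},\qquad s(t)=V(\lambda+t\dot\lambda)-V(\lambda)-tV'(\lambda)\dot\lambda+t^2\dot\lambda^2=o(t).$$

For small $t$ this is a distribution with mean $\lambda+t\dot\lambda$ and variance $V(\lambda+t\dot\lambda)$. The value of $\dot\lambda$ is arbitrary because the functions $1$, $j$ and $u(j)$ are linearly independent. The construction of $q^t$ is the same.

*Lemma 2.2*

Let $f\in L^2$, and suppose that $\alpha_f$ and $\beta_f$ are polynomials of degree at most two. Then $f=f_0+f_1$, where $f_0$ is a polynomial of degree at most two and $f_1\in\mathcal K$.

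*Proof:*

Let $N^*$ and $Y^*$ have generating functions $R'/\lambda$ and $R'(Q)/\lambda$. Both have finite variance. If $f_0$ is a polynomial of degree at most two, then so is $\alpha_{f_0}$, and $\beta_{f_0}(k)=\lambda Ef_0(k+Y^*)$ is a polynomial of the same degree as $f_0$. Hence $f_0$ can be chosen with $\beta_{f_0}=\beta_f$. For $f_1=f-f_0$ we then have $\beta_{f_1}\equiv0$, and $\alpha_{f_1}$ is a polynomial of degree at most two.

We claim that

$$\langle|f_1|,Q^iR'(Q)\rangle=\sum_{j\ge1}jr_j\,\alpha_{|f_1|}(j-1+i)<\infty,\qquad i=0,1,2.$$

For $i=1$ the sum is $E[N|f_1(Y)|]$. The case $i=0$ follows because $q_0Q^{j-1}\le Q^j$ coefficientwise. For $i=2$, use the Cauchy–Schwarz inequality and the last part of assumption 1.

Fubini's theorem now gives

$$\lambda E\,\alpha_{f_1}(i+N^*)=\langle f_1,Q^iR'(Q)\rangle=\sum_k(Q^i)_k\,\beta_{f_1}(k)=0,\qquad i=0,1,2.$$

The left side is a polynomial in $i$ of the same degree as $\alpha_{f_1}$, and it has three zeros. Thus $\alpha_{f_1}\equiv0$.

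## 3. THE INFORMATION BOUND UNDER SECOND-MOMENT ASSUMPTIONS

An estimator is *regular* if $\sqrt n$ times its error has the same limit law along every path, taken at $t=h/\sqrt n$ for any fixed $h$. Distinct pairs $(r,q)$ can give the same law of $Y$, so we stress that regularity and efficiency refer to paths through the true pair.

*Assumption 2*

The function $H$ is one-to-one on $\Theta\times\Lambda$, and $\det M\ne0$.

Let $\bar Y$ and $S^2$ be the sample mean and variance. Under assumption 2, the moment estimator $(\bar\theta,\bar\lambda)=H^{-1}(\bar Y,S^2)$ has influence function $M^{-1}\xi$. Its asymptotic covariance matrix is $\Sigma=M^{-1}E(\xi\xi^T)(M^{-1})^T$, as derived in the proof of theorem 3.1 of Bakouch and Severini (2009).

*Theorem 3.1*

Suppose that assumption 1 holds.

1. Under assumption 2, the tangent space consists of all real $f\in L^2$ that have mean zero and are orthogonal to $\mathcal K$. The efficient influence function for $(\theta,\lambda)$ is $\psi=M^{-1}\{\xi-(0,\kappa(Y))^T\}$, and the information bound is
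$$\Sigma^*=\Sigma-\frac{\Delta}{(\det M)^2}\begin{pmatrix}\theta^2&-\theta\lambda\\-\theta\lambda&\lambda^2\end{pmatrix}. \tag{3.1}$$
2. If $\det M=0$, there is no regular estimator of $\theta$ or of $\lambda$. The same is true if either of the two variance assumptions is removed from the model.

*Proof:*

By (2.1), every score $\ell$ is orthogonal to $\mathcal K$. Conversely, let $f$ be real, centred and orthogonal to the scores in part 2 of lemma 2.1. Taking $b=0$ in (2.1) shows that $\alpha_f$ is a linear combination of $1$ and $u$. Taking $a=0$ shows that $\beta_f$ is a linear combination of $1$ and $\tilde u$.

By lemma 2.2, $f=c^T\xi+f_1$ with $f_1\in\mathcal K$. By (2.2), $c^TM=0$, so $c=0$. This identifies the tangent space.

By (2.2), $M^{-1}\xi$ is a gradient of $(\theta,\lambda)$. The efficient influence function is its projection on the tangent space (van der Vaart, 1998, section 25.3). Since $1$ and $Y$ are orthogonal to $\mathcal K$, the projection of $\xi$ on $\mathcal K$ is $(0,\kappa)^T$. This gives $\psi$. Formula (3.1) follows because the second column of $M^{-1}$ is $(-\theta,\lambda)^T/\det M$.

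For part 2, suppose that $\lambda$ has a regular estimator. By the convolution theorem, applied to each path, its limit law has a normal factor of variance $\dot\lambda^2/E\ell^2$. These variances must therefore be bounded. Moreover, $\ell=0$ forces $\dot\lambda=0$, since otherwise the limit law would be invariant under a translation.

The finitely supported directions form a linear space. Hence there is a centred $f\in L^2$ with $E(f\ell)=\dot\lambda$ in all these directions. As before, $\alpha_f$ and $\beta_f$ are polynomials of degree at most two, and lemma 2.2 gives constants such that

$$c_1\dot\mu+c_2\,(\sigma^2)^{\cdot}=\dot\lambda \tag{3.2}$$

in all these directions. If $\det M=0$, the left side is a fixed multiple of $\lambda\dot\theta+\theta\dot\lambda$. This is impossible, as $\theta$ and $\lambda$ are positive.

If one variance assumption is removed, there is a direction that changes that variance and neither mean. This forces $c_2=0$, and (3.2) is again impossible. The argument for $\theta$ is identical.

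Thus $\bar\theta$ and $\bar\lambda$ are both efficient if $\Delta=0$, and both inefficient if $\Delta>0$.

*Remark 3.1.*

We have $\det M=\theta^2(\lambda V'-2V)-\lambda(\theta W'-W)$. Separating variables shows that this vanishes identically exactly when $V(\lambda)=c_1\lambda^2+c\lambda$ and $W(\theta)=c_2\theta-c\theta^2$ for some constants $c,c_1,c_2$. These are the variance functions excluded by assumption 1 of Bakouch and Severini (2009). By theorem 3.1, no other method of regular estimation can avoid this exclusion.

## 4. EFFICIENCY OF THE MOMENT ESTIMATOR

### 4.1 *General criterion*

Let $D=\{z:|z|^2<\rho\}$. This is the open disc on which $z^Y$ is square integrable. Let $\tau$ be the radius of convergence of $R$. For $|z|<x<\rho$ we have $|Q(z)|<Q(x)\le\tau$. Hence $F=R'\circ Q$ is analytic in $D$, and $F(0)=R'(q_0)>0$.

If $w$ is a zero of $R'$, let $m(w)$ be its order. If $Q(\zeta)=w$, let $e(\zeta)$ be the order of the zero of $Q-w$ at $\zeta$. Then $F$ has a zero of order $m(w)e(\zeta)$ at $\zeta$. For a finite set $Z$ of zeros of $F$ in $D$, let $\mathcal E_Z\subset L^2$ be the span of the functions

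$$k\mapsto k^i\zeta^k,\qquad \zeta\in Z,\quad 0\le i<m(Q(\zeta))\,e(\zeta).$$

*Lemma 4.1*

The space $\mathcal K\cap\mathcal E_Z$ has dimension

$$\sum_{w\in Q(Z)}m(w)\Big\{\sum_{\zeta\in Z,\ Q(\zeta)=w}e(\zeta)-1\Big\}.$$

It is orthogonal to $Y^2$ if and only if, for $\zeta\in Z$, the number $\gamma(\zeta)=\{\zeta Q'(\zeta)\}^2$ depends only on $Q(\zeta)$.

*Proof:*

For $G$ analytic in $D$, let $[G]$ be the collection of its Taylor polynomials of degree $me-1$ at the points of $Z$. The pairing of $k^i\zeta^k$ with $G$ is $(z\,d/dz)^iG$ evaluated at $\zeta$, and $\zeta\neq0$. Hence $\mathcal E_Z$ is the dual of the space of all $[G]$, which has dimension $\sum_Z me$.

Since $[z^kF]=0$, every $f\in\mathcal E_Z$ has $\beta_f\equiv0$. Therefore $\mathcal K\cap\mathcal E_Z$ is the annihilator of

$$\mathcal G=\{[g\circ Q]:g\text{ a polynomial}\}.$$

Now $[g\circ Q]=0$ exactly when $g$ vanishes to order at least $m(w)$ at each $w\in Q(Z)$. So $\dim\mathcal G=\sum_w m(w)$, which gives the dimension.

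Next, $E[Y^2f(Y)]=\langle f,(z\,d/dz)^2P\rangle$, and

$$(z\,d/dz)^2P=R''(Q)\,(zQ')^2+F\cdot(z\,d/dz)^2Q .$$

Thus orthogonality to $Y^2$ is equivalent to $[R''(Q)(zQ')^2]\in\mathcal G$.

Fix $\zeta\in Z$ and $w=Q(\zeta)$. We have $(zQ')^2=\gamma(\zeta)+O((z-\zeta)^e)$. This is clear if $e=1$. If $e\ge2$, then $\gamma(\zeta)=0$ and $(zQ')^2$ vanishes to order $2e-2\ge e$.

Write $R''(y)=\eta_w(y-w)^{m-1}+O((y-w)^m)$, where $\eta_w\neq0$. Then

$$R''(Q)(zQ')^2=\eta_w\gamma(\zeta)(Q-w)^{m-1}+O((z-\zeta)^{me}).$$

The function $g\circ Q$ agrees with this to the required order at $\zeta$ if and only if

$$g(y)=\eta_w\gamma(\zeta)(y-w)^{m-1}+O((y-w)^m).$$

By Hermite interpolation, one polynomial satisfies all these conditions exactly when $\gamma(\zeta)$ depends only on $w$.

To show that $\mathcal K$ has no other elements, we need some regularity in the tail of $Y$.

*Assumption 3*

There is a sequence $1=v_0\le v_1\le\cdots$, with $\log v_k$ concave, such that

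$$\inf_kp_kv_k^2>0,\qquad \sum_kp_kv_k^{3/2}<\infty .$$

With $\omega=\lim v_{k+1}/v_k$, the function $R'(Q(z))$ has no zero in $\sqrt\rho\le|z|\le\omega$.

The first inequality implies $\sqrt\rho\le\omega<\infty$. Suitable sequences are as follows.

- If $p_k^{1/k}\to1/\rho\in(0,1)$, take $v_k=\omega^k$ with $\omega$ slightly larger than $\sqrt\rho$.
- If $-\log p_k\sim ck^s$ with $0<s<1$, take $v_k=\exp(0.6\,ck^s)$.
- If $-\log p_k\sim s\log k$, then $s\ge5$ by assumption 1; take $v_k=(1+k)^{0.51s}$.

In each of these cases assumption 3 holds as soon as $R'\circ Q$ has no zero on the circle $|z|^2=\rho$.

*Theorem 4.1*

Suppose that assumption 1 holds. If (1.1) has a solution, then $\Delta>0$.

Suppose also that assumption 3 holds. Then the set $Z$ of all zeros of $R'\circ Q$ in $D$ is finite, $\mathcal K\subset\mathcal E_Z$, and

$$\dim\mathcal K=\sum_{w\in Q(Z)}m(w)\{n(w)-1\}, \tag{4.1}$$

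where $n(w)$ is the number of solutions of $Q(z)=w$ in $D$, counted with multiplicity. Moreover, $\Delta>0$ if and only if (1.1) has a solution.

*Proof:*

The first statement is lemma 4.1 with $Z=\{\zeta_1,\zeta_2\}$.

Under assumption 3, concavity gives $v_{k+l}\le v_kv_l$ and $v_{k+1}\ge\omega v_k$. Let $\mathcal A$ be the Banach algebra of power series with $\|G\|=\sum|G_k|v_k<\infty$. Polynomials are dense in $\mathcal A$, and $\|z^k\|^{1/k}\to\omega$. Hence the characters of $\mathcal A$ are the evaluations at points $|z|\le\omega$. By Gelfand's theorem, an element with no zero in this closed disc is invertible.

The function $F$ belongs to $\mathcal A$, since Hölder's inequality gives

$$q_0\|F\|\le\|QF\|=E(Nv_Y)\le(EN^4)^{1/4}(Ev_Y^{4/3})^{3/4}<\infty .$$

It is continuous on $|z|\le\omega$ and has no zero in $\sqrt\rho\le|z|\le\omega$. So $Z$ is finite.

If $G\in\mathcal A$, $|\zeta|<\omega$ and $G(\zeta)=0$, then

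$$\Big\|\frac{G}{z-\zeta}\Big\|\le\sum_l|G_l|\sum_{k<l}v_k|\zeta|^{l-k-1}\le\frac{\|G\|}{\omega-|\zeta|}.$$

Let $\pi$ be the monic polynomial whose zeros are those of $F$ in $D$, with the same multiplicities. It follows that $F/\pi$ is an invertible element of $\mathcal A$. Therefore $F\mathcal A=\pi\mathcal A$.

Let $f\in\mathcal K$. Since $|f(k)|^2\le E|f(Y)|^2/p_k=O(v_k^2)$, the functional $\langle f,\cdot\rangle$ is continuous on $\mathcal A$. It annihilates every $z^kF$, hence $F\mathcal A$, and hence every $z^k\pi$. Thus $f$ satisfies the linear recurrence with characteristic polynomial $\pi$, that is, $f\in\mathcal E_Z$. The remaining statements follow from lemma 4.1.

When all the zeros in $Z$ are simple, $\Delta$ has a short formula. For each $w\in Q(Z)$, pair one solution of $Q(z)=w$ in $D$ with each of the others. Let $(\zeta_i,\zeta_i')$ be the resulting pairs. The functions $f_i(k)=\zeta_i^k-\zeta_i'^{\,k}$ form a basis of $\mathcal K$. Let $\mathbf f$ be the column vector of the $f_i$, and let a star denote conjugate transpose. Then

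$$\kappa=\mathbf c^*\Gamma^{-1}\mathbf f,\qquad\Delta=\mathbf c^*\Gamma^{-1}\mathbf c, \tag{4.2}$$

where $\Gamma=E[\mathbf f(Y)\mathbf f(Y)^*]$ and $\mathbf c=E[Y^2\mathbf f(Y)]$. Explicitly,

$$c_i=R''(Q(\zeta_i))\{\gamma(\zeta_i)-\gamma(\zeta_i')\},$$

and the entries of $\Gamma$ are obtained from $E[\zeta^Y\bar\zeta'^{\,Y}]=P(\zeta\bar\zeta')$.

### 4.2 *Poisson and geometric event distributions*

For the usual event distributions, no tail condition on $X$ is needed beyond assumption 1. We call $N$ zero-modified Poisson if $R'(w)=Ae^{\nu w}$ with $A,\nu>0$. This includes the Poisson distribution.

*Theorem 4.2*

Let the event distribution satisfy assumption 1.

1. Suppose that $N$ is zero-modified Poisson, or that $r_j^{1/j}\to1/\tau\in(0,1)$ and $R'$ has no zero in $|w|^2\le\tau$. Then $\mathcal K=\{0\}$, and hence $\Delta=0$, for every compounding distribution satisfying assumption 1.
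2. If $R'$ has a zero in $|w|^2<\tau$, then $\Delta>0$ for some compounding distribution satisfying assumption 1.

*Proof:*

Write $1/R'(w)=\sum c_iw^i$, and define $h_j$ by $\sum h_jw^j=R'(w)\sum|c_i|w^i$. In the first case of part 1, $h_j=(2\nu)^j/j!$. In the second, $h_j=O(s^{-j})$ for some $s>\sqrt\tau$. In both cases $\sum h_j^2/r_{j+1}<\infty$.

Let $f\in\mathcal K$ and $k\ge0$. Since $q_kz^k\le Q$ coefficientwise, the Cauchy–Schwarz inequality gives

$$\sum_jh_j\langle|f|,z^kQ^j\rangle\le q_k^{-1}\sum_jh_j\,\alpha_{|f|}(j+1)<\infty .$$

This justifies the rearrangement

$$f(k)=\sum_ic_i\langle f,z^kQ^iR'(Q)\rangle=\sum_{i,l}c_i(Q^i)_l\,\beta_f(k+l)=0 .$$

For part 2, let $R'(w)=0$ with $|w|^2<\tau$. Since $r_1>0$, we have $w\ne0$. Put $Q_0(z)=z^2(1+\varepsilon z)/(1+\varepsilon)$. For small $\varepsilon>0$, the equation $Q_0(z)=w$ has two simple roots near $\pm\sqrt w$, and at both of them $Q_0(|z|^2)<\tau$. At these roots,

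$$zQ_0'(z)=w\Big(2+\frac{\varepsilon z}{1+\varepsilon z}\Big).$$

The two values are distinct and close to $2w$, so their squares are distinct. These properties persist for $Q=(1-\delta)Q_0+\delta e^{z-1}$ with $\delta>0$ small. This $Q$ satisfies assumption 1, and (1.1) holds.

Part 1 covers the geometric and negative binomial distributions, for which $R'$ is a multiple of a negative power of $1-w/\tau$. At these event distributions, and at the Poisson, no regular estimator improves on the moment estimator when only $V$ and $W$ are known.

### 4.3 *Distributions with very light tails*

Assumption 3 excludes the case $\rho=\infty$. In that case inefficiency is the rule.

*Theorem 4.3*

Suppose that assumption 1 holds and that $R$ and $Q$ are entire.

1. If $R'$ has at least three distinct zeros, then $\Delta>0$.
2. If $X$ is Poisson and $R$ is of exponential type, then $\Delta=0$ if and only if $N$ is zero-modified Poisson.

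*Proof:*

Here $D$ is the whole plane. Part 1 is a variant of the five-point theorem of Lappan (1974), proved by the usual rescaling argument.

Suppose that $\Delta=0$, and let $w_1,w_2,w_3$ be distinct zeros of $R'$. By theorem 4.1, $|zQ'(z)|$ is constant on each set $\{Q=w_i\}$.

The functions $G_l(z)=Q(2^lz)$ do not form a normal family on $1/4<|z|<4$. Indeed, a subsequence bounded on $|z|=1$ would make $Q$ constant. Normality would therefore force $G_l\to\infty$ locally uniformly, and $Q$ would be a polynomial, contrary to assumption 1.

By the lemma of Zalcman (1975), there are points $z_l$ in a compact part of the annulus and numbers $\delta_l\to0$ such that, along a subsequence, $G_l(z_l+\delta_ly)$ converges locally uniformly to a non-constant entire function $g(y)$. The derivatives $G_l'$ are uniformly bounded at the points where $G_l=w_i$. By Hurwitz's theorem, $g'=0$ wherever $g=w_i$.

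However, a non-constant entire function has at most two finite values that are taken only at multiple points or not at all (Hayman, 1964, chapter 2). This contradiction proves part 1.

In part 2, $Q(z)=e^{\theta(z-1)}$. If $R'(w)=0$, then $w\neq0$ and $Q(z)=w$ has infinitely many solutions. At these solutions $zQ'(z)=\theta wz$, so (1.1) holds. If $R'$ has no zero, Hadamard's factorization theorem gives $R'(w)=Ae^{\nu w}$, with $A,\nu>0$ because $r_1,r_2>0$. Theorem 4.2 then gives $\Delta=0$.

## 5. AN EFFICIENT ESTIMATOR

### 5.1 *Construction*

Formula (4.2) involves the points $\zeta_i$, which were defined through $R$ and $Q$. Since $P'=R'(Q)Q'$, they are also critical points of $P$, and $P(\zeta_i)=P(\zeta_i')$. The following condition allows them to be recognized from $P$ alone.

*Assumption 4*

The function $P'$ has no zero in $\sqrt\rho\le|z|\le\omega$, and its zeros in $D$ are simple. Two distinct zeros $\zeta,\zeta'\in D$ satisfy $P(\zeta)=P(\zeta')$ only if $Q(\zeta)=Q(\zeta')$ and $R'(Q(\zeta))=0$.

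The second sentence excludes accidental coincidences of critical values. Define

$$\hat P(z)=\frac1n\sum_{j=1}^nz^{Y_j},\qquad T=\max(1,Y_1,\ldots,Y_n),\qquad\hat\omega=n^{1/(2T)} .$$

Find the zeros of $\hat P'$ in $|z|\le\hat\omega$. Link two of them if their values under $\hat P$ differ by at most $n^{-1/4}$. In each connected group, pair one member with each of the others.

For the resulting pairs, let $\hat{\mathbf f}$ be the vector of the functions $k\mapsto\hat\zeta_i^k-\hat\zeta_i'^{\,k}$. Let $\hat{\mathbf m}$, $\hat{\mathbf c}$ and $\hat\Gamma$ be the sample means of $\hat{\mathbf f}(Y)$, $Y^2\hat{\mathbf f}(Y)$ and $\hat{\mathbf f}(Y)\hat{\mathbf f}(Y)^*$. Put

$$\tilde S^2=S^2-\mathrm{Re}\,(\hat{\mathbf c}^*\hat\Gamma^{-1}\hat{\mathbf m}),\qquad(\tilde\theta,\tilde\lambda)=H^{-1}(\bar Y,\tilde S^2).$$

If there are no pairs, or if the correction is undefined, take $\tilde S^2=S^2$. The construction does not use $\rho$, $\omega$ or the sequence $v$.

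*Theorem 5.1*

Suppose that assumptions 1–4 hold. Then $(\tilde\theta,\tilde\lambda)$ exists with probability tending to one, it is regular, and

$$\sqrt n\begin{pmatrix}\tilde\theta-\theta\\\tilde\lambda-\lambda\end{pmatrix}\to N_2(\mathbf 0,\Sigma^*)\quad\text{in distribution as }n\to\infty .$$

*Proof:*

We first show that no spurious critical points are found. By Hölder's inequality, $\sum kp_kv_k^{9/8}<\infty$. In particular, $P'$ is continuous on $|z|\le\omega$. Choose $s<\sqrt\rho$ and $\delta>0$ such that $|P'|\ge\delta$ on $s\le|z|\le\omega$. For large $n$,

$$\Pr(\hat\omega\le s)=\Pr(s^{2T}\ge n)\le E[s^{2Y};\,s^{2Y}\ge n]\to0 .$$

Fix $\eta>0$, and let $k_n$ be the first index with $v_k^{2+2\eta}\ge n$. Then $v_{k_n}\le v_1n^{1/(2+2\eta)}$, so $np_{k_n}\to\infty$ by assumption 3. Hence $T\ge k_n$ with probability tending to one. On this event $\hat\omega^T\le v_T^{1+\eta}$, and concavity gives

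$$\hat\omega^k\le v_k^{1+\eta},\qquad k\le T. \tag{5.1}$$

Since $v_T^{1/T}\to\omega$ and $\eta$ is arbitrary, $\hat\omega\le\omega+o_p(1)$.

Choose $K$ with $\sum_{k>K}kp_kv_k^{9/8}<\delta/4$, and let $P_K=\sum_{k\le K}p_kz^k$. The polynomial $P_K'$ has modulus at least $3\delta/4$ on $s\le|z|\le\omega$. Its modulus is therefore at least $\delta/2$ on a slightly larger annulus. By (5.1) with $\eta=1/8$ and the law of large numbers,

$$\sup_{|z|\le\hat\omega}|\hat P'(z)-P_K'(z)|\le\delta/4+o_p(1).$$

Thus, with probability tending to one, the zeros of $\hat P'$ in $|z|\le\hat\omega$ are exactly its zeros in $|z|<s$.

We next consider these zeros. We have $E|\hat P(z)-P(z)|^2\le P(|z|^2)/n$. Cauchy's formula on a circle of radius between $s$ and $\sqrt\rho$ shows that $\hat P-P$ and each of its derivatives are $O_p(n^{-1/2})$, uniformly on $|z|\le s$.

The zeros of $P'$ are simple. By Rouché's theorem, with probability tending to one, they are in one-to-one correspondence with those of $\hat P'$, and $\hat\zeta-\zeta=O_p(n^{-1/2})$. Since $\hat P'(\hat\zeta)=0$,

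$$\hat P(\hat\zeta)=\hat P(\zeta)+O_p(n^{-1}). \tag{5.2}$$

It follows that, with probability tending to one, two estimated points are linked exactly when the true critical values coincide. By assumption 4, the resulting true pairs are those of a basis $\mathbf f$ of $\mathcal K$ as in (4.2). There are finitely many ways to choose the pairs, and all give the same $\kappa$. By (5.2),

$$\hat{\mathbf m}=\frac1n\sum_{j=1}^n\mathbf f(Y_j)+O_p(n^{-1}).$$

Also, $\hat P\to P$ locally uniformly in $|z|<\rho$, almost surely. Hence $\hat{\mathbf c}\to\mathbf c$ and $\hat\Gamma\to\Gamma$ in probability. The matrix $\Gamma$ is non-singular because every $p_k$ is positive. Therefore

$$\tilde S^2-\sigma^2=\frac1n\sum_{j=1}^n\{(Y_j-\mu)^2-\sigma^2-\kappa(Y_j)\}+o_p(n^{-1/2}).$$

By the $\delta$-method, $(\tilde\theta,\tilde\lambda)$ is asymptotically linear with the efficient influence function $\psi$ of theorem 3.1. It is therefore regular, with the stated limit (van der Vaart, 1998, lemma 25.23).

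### 5.2 *The size of the gain*

The following example perturbs the case of two events, each of size one or two. For $0<\varepsilon<1$, let

$$R(w)=(1-\varepsilon)w^2+\frac{\varepsilon}{2-w},\qquad Q(z)=(1-\varepsilon)\frac{z+z^2}{2}+\frac{\varepsilon}{2-z}. \tag{5.3}$$

Take $V$ and $W$ to be constant, equal to the true variances. Take $\Theta\times\Lambda$ to be a sufficiently small rectangle around the true means.

*Theorem 5.2*

For the model (5.3), assumptions 1–4 hold when $\varepsilon$ is small. As $\varepsilon\to0$, the asymptotic variance of $\sqrt n(\bar\lambda-\lambda)$ tends to $4$, while that of $\sqrt n(\tilde\lambda-\lambda)$ tends to $0$.

*Proof:*

Assumption 1 is clear. The function $P$ is rational. Its only pole of smallest modulus is the simple pole at the positive solution $\rho$ of $Q(\rho)=2$. Hence $p_k^{1/k}\to1/\rho$, and $\rho\to(\sqrt{17}-1)/2$ as $\varepsilon\to0$.

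Uniformly on $|z|\le3/2$, $P$ tends to $P_0=(z+z^2)^2/4$. The critical points of $P_0$ are $-1$, $0$ and $-1/2$. They are simple, and the critical values are $0$, $0$ and $1/64$.

Now $R'$ has a zero tending to $0$, and $Q$ takes this value at points $\zeta\to-1$ and $\zeta'\to0$. Thus assumptions 3 and 4 hold for small $\varepsilon$, and $\mathcal K$ is spanned by $f(k)=\zeta^k-\zeta'^{\,k}$. Further,

$$M\to\begin{pmatrix}2&3/2\\0&1/4\end{pmatrix},$$

so assumption 2 holds and the second row of $M^{-1}$ tends to $(0,4)$.

Under $P_0$, the variable $Y$ takes the values $2,3,4$ with probabilities $1/4,1/2,1/4$, and $(Y-3)^2-\tfrac12=\tfrac12(-1)^Y$. The uniform convergence of $P$ therefore gives

$$Var\{(Y-\mu)^2\}\to\tfrac14,\qquad E\{(Y-\mu)^2-\sigma^2-\tfrac12f(Y)\}^2\to0 .$$

The second limit remains zero when $f/2$ is replaced by the projection $\kappa$. The two asymptotic variances thus tend to $16\cdot\frac14=4$ and to $0$.

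*Remark 5.1.*

Theorem 3.1 and the sufficiency of (1.1) for inefficiency need no tail condition beyond assumption 1. The converse has been proved only under assumption 3 and in the cases covered by theorems 4.2 and 4.3. Distributions with finite support lie on the boundary of the model and have not been treated.

## SUMMARY

*Efficient estimation in random sum models with known variance functions*

We consider estimation of the means of $N$ and $X_i$ from observations of $X_1+\cdots+X_N$ when only the two variance functions are known. The information bound is found at distributions with full support, four moments and mildly regular event probabilities. If the moment equations are singular, no regular estimator exists. If they are invertible, the moment estimator is efficient at Poisson and negative binomial event distributions, but its relative efficiency elsewhere can be arbitrarily small. Under a regularity condition on the tail and on a boundary circle, it is inefficient exactly when the generating function $Q$ of $X_i$ sends two points, in the disc where $z^{X_1+\cdots+X_N}$ is square integrable, to one critical point of the generating function of $N$, with different values of $\{zQ'(z)\}^2$. Under a further non-degeneracy condition, an estimator based on the critical values of the empirical generating function attains the bound.
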